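\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dl}{\mathrm{d}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Conformal Prediction via the Expected Local Radius:\\Conditional Validity in Every Polish Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiu, Yao and Yu (2026) built conformal sets for random objects from the conditional expected local radius (CELR) and an honest forest. They proved asymptotic conditional validity under a bounded covariate density, Lipschitz conditions, sub-Weibull tails, and an entropy bound that excludes infinite-dimensional Hilbert spaces. We show that the same algorithm needs none of these conditions. For any locality level below one, it is asymptotically conditionally valid in every Polish space, uniformly over coverage levels, as soon as the conditional law of CELR has no atoms. This condition is necessary for valid recovery of the oracle sets at all levels. Under weakened Lipschitz conditions we obtain a convergence rate that does not involve the dimension or the tails of the response. For median trees, its exponent is minimax optimal for recovering the oracle set. Finally, when the response has a density and the locality level tends to zero slowly enough, the sets converge to the regions of minimum volume. All results allow finitely many trees.
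\end{abstract}

\noindent\textbf{Keywords:} Conditional validity, Conformal prediction, Distance to a measure, Functional data, Random forest

\section{Introduction}

Conformal prediction turns a fitted score into a set $\hat C_{1-\alpha}(X_0)$ that contains a new response $Y_0$ with probability at least $1-\alpha$ \citep{vovk2005}. This probability is an average over the covariate $X_0$. Informative sets cannot offer the same distribution-free guarantee at each covariate value \citep{vovk2012,lei2014}, so one asks instead for asymptotic conditional validity,
\begin{equation}\label{eq:acv}
\PP\bigl(Y_0\in\hat C_{1-\alpha}(X_0)\mid X_0\bigr)=1-\alpha+o_p(1).
\end{equation}
The usual route to \eqref{eq:acv} replaces a score by its estimated conditional rank \citep{chernozhukov2021,izbicki2022}. \citet{laplante2026} bounds the resulting coverage error by the Kolmogorov error of the rank estimate, and \citet{min2026} give a general theory for weighted conformal methods. For real responses and a fixed base model, \citet{craig2026} obtain coverage at each test point from a distributional forest, under Lipschitz and covariate density conditions.

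Less is known for responses in a metric space. \citet{lugosi2025} prove consistency without smoothness for prediction balls whose centers and radii are fitted on independent samples; their heteroscedastic procedure has no finite-sample marginal guarantee. \citet{zhou2025} obtain conformal sets of flexible shape from distance profiles, in totally bounded spaces and under entropy conditions.

The closest work is that of \citet{qiu2026}, hereafter QYY. Their score is the conditional rank of the conditional expected local radius (CELR), and a single honest forest estimates both the radius and its rank. Their main result, Theorem~8, gives \eqref{eq:acv}, without a rate, for the infinite forest. Besides regularity of the trees, it makes five assumptions on the data: a covariate density bounded above and below, Lipschitz ball probabilities, a uniform entropy bound for balls, sub-Weibull tails, and a Lipschitz distribution function of CELR.

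These assumptions exclude basic examples. The entropy bound forces the balls to have finite VC dimension, since $N$ shattered points produce $e^{cN}$ balls that are $1/2$-separated in $L_2$. It therefore fails in $L^2[0,1]$ and in the Wasserstein space of laws on the line. For Gaussian functional data, the uniform convergence of distance profiles on which the proof of QYY rests is in fact false. Their last assumption fails even for scalar Gaussian regression. Both claims are proved in Proposition~\ref{prop:gauss}.

We leave the algorithm of QYY unchanged and make three contributions.

First, we remove the first four assumptions and reduce the fifth to the absence of atoms (Theorem~\ref{thm:main}). Only the extreme locality level $\beta=1$ needs a moment, of any order above one. The conclusion is also stronger. It holds conditionally on the data, uniformly in $\alpha$, and for finite forests, and it includes convergence to the oracle sets. When there are atoms, we bound the limiting error by their size.

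Second, under weakened forms of the two Lipschitz assumptions we prove the rate
\[
(s_n/n)^{1/2}+B_n^{-1/2}+s_n^{-\theta},
\]
where $s_n$ is the subsample size and $B_n$ is the number of trees (Theorem~\ref{thm:rate}). No entropy, moment or covariate density condition is used, and $\theta$ can be taken more than four times as large as the bias exponent in the estimation bounds of QYY.

Third, we let the locality level tend to zero. The sets then converge to highest predictive density regions, although the algorithm knows neither the reference measure nor its dimension (Theorem~\ref{thm:hpd}). We also find the order of the locality level at which the method breaks down.

The main difficulty is that the rank estimate evaluates the fitted radii at the training observations, and then averages them with weights fitted on those same observations. QYY handle this by uniform convergence. We show instead that adaptive weights cannot concentrate on the few observations where the radius is badly estimated. This follows from a distribution-free moment bound for the leaf probabilities of a balanced tree (Theorem~\ref{thm:leaves}).

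Section~\ref{sec:elr} recalls the expected local radius, and Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:theory} states the results, Section~\ref{sec:gauss} treats Gaussian responses, and Section~\ref{sec:disc} discusses what remains open. The supplementary material after Section~\ref{sec:disc} contains all proofs.

\section{Expected local radius}\label{sec:elr}

Throughout, $(\Omega,d)$ is a Polish space with closed balls $B(\omega,r)$. For a probability measure $\mu$ on $\Omega$, let $Q^\mu(\omega,\cdot)$ be the quantile function of $d(Y,\omega)$ when $Y\sim\mu$. The expected local radius (ELR) at level $\beta\in(0,1]$ is
\begin{equation}\label{eq:elr}
R^\mu_\beta(\omega)=\frac1\beta\int_0^\beta Q^\mu(\omega,t)\,\dl t
=\int_0^\infty\Bigl(1-\frac{\mu\{B(\omega,r)\}}{\beta}\Bigr)_+\dl r .
\end{equation}
The second form follows from Fubini's theorem. ELR is the $L^1$ distance to a measure \citep{chazal2011,brecheteau2019}. It is finite and $1$-Lipschitz in $\omega$ if $\beta<1$ or if $\mu$ has a first moment. After truncation, it depends only on balls of bounded radius.

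\begin{proposition}[Stability of the truncated ELR]\label{prop:trunc}
Let $\beta<1$, $c_\beta=\min(\beta,1-\beta)/4$ and $z_0>0$. Suppose that $\mu$ and $\mu'$ both give mass at least $1-2c_\beta$ to $B(\omega_0,M_0)$, and put $M=2M_0+2z_0$. Then, for every $\omega\in\Omega$,
\[
\bigl|R^\mu_\beta(\omega)\wedge z_0-R^{\mu'}_\beta(\omega)\wedge z_0\bigr|
\le\frac1\beta\int_0^M\bigl|\mu\{B(\omega,r)\}-\mu'\{B(\omega,r)\}\bigr|\,\dl r .
\]
\end{proposition}

Coverage at a fixed level involves only moderate radii, so this inequality can take the place of a tail condition.

\section{ELR-based conformal prediction}\label{sec:method}

The procedure in this section is that of QYY.

\subsection{Split conformal prediction}

Let $Z=(X,Y)$ take values in $\X\times\Omega$, where $\X=[0,1]^p$. Write $P_X$ for the law of $X$ and $P_x$ for the law of $Y$ given $X=x$. The conditional distance profile, the CELR and its distribution function are
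\[
F_x(\omega,r)=P_x\{B(\omega,r)\},\quad
R_\beta(\omega\mid x)=R^{P_x}_\beta(\omega),\quad
S(z\mid x)=P_x\{R_\beta(Y\mid x)\le z\}.
\]
The oracle set is $C^*_{1-\alpha}(x)=\{\omega:S(R_\beta(\omega\mid x)\mid x)\le1-\alpha\}$.

We have a training sample $Z_1,\dots,Z_n$, a calibration sample of size $n$, and a test pair $Z_0$, all independent copies of $Z$. From estimates $\hat R_\beta$ and $\hat S$ fitted on the training sample, form
\[
\hat V(x,\omega)=\hat S\bigl(\hat R_\beta(\omega\mid x)\mid x\bigr),\qquad
\hat C_{1-\alpha}(x)=\{\omega:\hat V(x,\omega)\le\hat Q_{1-\alpha}\}.
\]
Here $\hat Q_{1-\alpha}$ is the $\lceil(n+1)(1-\alpha)\rceil$th smallest value of $\hat V$ on the calibration sample, and it equals $1$ if this index exceeds $n$. Marginal coverage is at least $1-\alpha$ by exchangeability. We study the errors
\[
\Delta_\alpha(x)=\bigl|P_x\{\hat C_{1-\alpha}(x)\}-(1-\alpha)\bigr|,\qquad
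D_\alpha(x)=P_x\{\hat C_{1-\alpha}(x)\sd C^*_{1-\alpha}(x)\}.
\]
Both are computed with the data and the trees held fixed. Thus $\E\Delta_\alpha(X_0)\to0$ implies \eqref{eq:acv}, whether or not \eqref{eq:acv} is also conditioned on the data.

\subsection{Forest estimation}

Each tree partitions $\X$ by axis-parallel cuts. At a point $x$, it puts equal weights, summing to one, on its estimation observations in the leaf containing $x$. Let $w_i(x)$ be the average weight of $Z_i$ over $B_n$ trees, drawn independently given the training sample. We allow $B_n=\infty$, in which case the average is a conditional expectation. The estimates are
\begin{gather*}
\hat P_x=\sum_{i=1}^nw_i(x)\delta_{Y_i},\qquad
\hat F_x(\omega,r)=\hat P_x\{B(\omega,r)\},\qquad
\hat R_\beta(\omega\mid x)=R_\beta^{\hat P_x}(\omega),\\
\hat S(z\mid x)=\sum_{i=1}^nw_i(x)\,\I\{\hat R_\beta(Y_i\mid X_i)\le z\}.
\end{gather*}
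QYY select cuts by the kernel criterion of \citet{cevid2022}. Our results hold for any criterion compatible with Assumption~\ref{ass:forest} below.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Leaves of an adaptive tree}

We use the forest conditions of QYY, which go back to \citet{wager2018}, except that the number of trees may be finite.

\begin{assumption}[Forest regularity]\label{ass:forest}\leavevmode
\begin{itemize}
\item[(P1)] A tree uses a uniformly chosen subset of $s_n=2m$ training observations. We have $s_n\to\infty$ and
\[
\sigma_n^2:=s_n/n+1/B_n\to0 .
\]
\item[(P2)] The subset is halved at random into splitting and estimation observations. The cuts do not use the responses of the estimation half.
\item[(P3)] Given the two halves and the cuts above it, an internal node is cut along each coordinate with probability at least $\pi/p$, where $0<\pi\le1$.
\item[(P4)] A child keeps at least a fraction $\phi\in(0,0.2]$ of the estimation observations of its parent. A leaf has between $\kappa$ and $2\kappa-1$ of them, with $\kappa\ge1$ fixed.
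\item[(P5)] The law of a tree does not depend on the order of its observations.
\end{itemize}
\end{assumption}

Such trees exist whenever each coordinate of $X$ has a continuous law. In particular, $P_X$ may be singular. Let $\theta_*\in(0,1]$ be the solution of
\begin{equation}\label{eq:theta}
\frac\pi p(1-\phi)^{1-\theta}+\Bigl(1-\frac\pi p\Bigr)2^\theta=1 .
\end{equation}
It exists and is unique because the left side is strictly increasing, is below one at $\theta=0$, and is at least one at $\theta=1$.

\begin{theorem}[Leaf probabilities and diameters]\label{thm:leaves}
Consider one tree satisfying Assumption~\ref{ass:forest}. Let $L$ range over its leaves, and let $P_s$ be the empirical law of the covariates in its subsample. For every $q\ge1$,
\[
\text{\rm(a)}\ \ \E\sum_L\bigl\{P_X(L)^q+P_s(L)^q\bigr\}\le Cm^{1-q},\qquad
\text{\rm(b)}\ \ \E\sum_L\diam(L)\le p\,m^{1-\theta_*},
\]
where $C$ depends only on $(p,\phi,\kappa,q)$. Part {\rm(a)} does not use {\rm(P3)}.
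\end{theorem}

Part (a) has the same order as for a partition into $m$ cells of equal probability. No logarithm is lost, even though the cuts may depend arbitrarily on the covariates. The proof counts data-dependent partitions, in the spirit of \citet{lugosi1996} and \citet{wager2015}, and uses the balance of the tree to remove the logarithm.

Part (b) is an averaged counterpart of the diameter bounds of \citet{wager2018} and \citet{zhang2024}. The bias exponent used by QYY is
\[
\theta_0=\frac{\pi}{2p}\,\frac{\log(1-\phi)}{\log\phi}.
\]
The left side of \eqref{eq:theta} is at most $2^\theta(1-\pi\phi/p)$. Also, $-\log(1-\phi)\le1.12\phi$ and $-\log\phi\ge1.6$. Hence
\begin{equation}\label{eq:compare}
\theta_*>\frac{\pi\phi}{p\log2}>4\theta_0 .
\end{equation}

\subsection{Asymptotic conditional validity}

Let $J(x)$ be the size of the largest atom of $R_\beta(Y\mid x)$ under $P_x$, with $J(x)=0$ if there is none.

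\begin{theorem}[Conditional validity in every Polish space]\label{thm:main}
Suppose Assumption~\ref{ass:forest} holds, and fix $\beta\in(0,1]$. If $\beta=1$, suppose also that $\E\,d(Y,\omega_0)^t<\infty$ for some $\omega_0\in\Omega$ and $t>1$. Then
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\ \E\sup_{0<\alpha<1}\Delta_\alpha(X_0)\le2\,\E J(X).
\end{equation}
Moreover,
\[
\E\sup_{0<\alpha<1}\bigl\{\Delta_\alpha(X_0)+D_\alpha(X_0)\bigr\}\to0
\quad\text{if and only if}\quad J(X)=0\ \text{ almost surely}.
\]
\end{theorem}

A Lipschitz distribution function has no jumps, and sub-Weibull tails give all moments. Theorem~\ref{thm:main} therefore contains Theorem~8 of QYY. The map $x\mapsto P_x$ need only be measurable, so discontinuous noise levels, as in their Settings~1 and~4, are covered.

A term of the kind in \eqref{eq:main} cannot be avoided. If $P_x$ has an atom of size $j$, then every nested family of sets has $\sup_\alpha\Delta_\alpha(x)\ge j/2$. Thus \eqref{eq:main} is sharp up to a factor of four whenever the largest atom of CELR comes from a single response value.

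\subsection{Rates of convergence}

A rate requires some regularity. We use the following two conditions.

\begin{assumption}[Integrated Lipschitz continuity]\label{ass:lip}
For every $M>0$ there is $L_M<\infty$ such that, for all $\omega$, $x$ and $x'$,
\[
\int_0^M|F_x(\omega,r)-F_{x'}(\omega,r)|\,\dl r\le L_M\|x-x'\|.
\]
\end{assumption}

\begin{assumption}[Score continuity near the target level]\label{ass:score}
Write $[u]_\eta=\max\{-\eta,\min(u,\eta)\}$. For some $0<\eta<\min(\alpha,1-\alpha)$, the function $(z,x)\mapsto[S(z\mid x)-(1-\alpha)]_\eta$ is Lipschitz on $\mathbb R\times\X$.
\end{assumption}

These follow from Assumptions~3 and~6 of QYY, respectively. Assumption~\ref{ass:lip} also holds if $x\mapsto P_x$ is Lipschitz in the $1$-Wasserstein distance, so the conditional laws may be mutually singular.

\begin{theorem}[A rate free of response dimension and tails]\label{thm:rate}
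Fix $\alpha,\beta\in(0,1)$, and suppose Assumptions~\ref{ass:forest}--\ref{ass:score} hold. For every $\theta<\theta_*$ there is a constant $C$, not depending on $n$, such that
\[
\E\Delta_\alpha(X_0)\le\E D_\alpha(X_0)\le
C\Bigl(\sqrt{\frac{s_n}{n}}+\frac1{\sqrt{B_n}}+s_n^{-\theta}\Bigr).
\]
\end{theorem}

For $s_n\asymp n^\rho$ and $B_n\ge n/s_n$, the rate is $n^{-\min\{(1-\rho)/2,\,\rho\theta\}}$. QYY state no rate for coverage. Their uniform rate for CELR is $n^{-\min\{(1-\rho)/2,\,\rho\theta_0\}}$ times a power of $\log n$. By \eqref{eq:compare}, our bound is of smaller order for every $\rho$, and it is polynomially smaller when $\rho\theta_0<(1-\rho)/2$. The gain uses the fact that \eqref{eq:acv} concerns a random $X_0$; we do not claim this rate uniformly in $x$.

Call a tree a cyclic median tree if the coordinates are cut in rotation along each branch, always at the median of the estimation observations.

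\begin{proposition}[Optimal exponent]\label{prop:minimax}
Fix $\alpha,\beta\in(0,1)$.
\begin{enumerate}
\item[\rm(a)] If {\rm(P3)} is replaced by the use of cyclic median trees, Theorem~\ref{thm:rate} holds with $\theta_*=1/p$. Taking $s_n\asymp n^{p/(p+2)}$ and $B_n\ge n/s_n$ gives $\E D_\alpha(X_0)=O(n^{-1/(p+2)+\varepsilon})$ for every $\varepsilon>0$.
\item[\rm(b)] Let $X$ be uniform and $P_x=\mathcal N(g(x),1)$, where $g$ is $1$-Lipschitz and $|g|\le1$. The bound in {\rm(a)} is uniform in $g$. There is $c>0$ such that every set estimator based on $2n$ observations has $\sup_g\E D_\alpha(X_0)\ge cn^{-1/(p+2)}$.
\end{enumerate}
\end{proposition}

The oracle set can thus be recovered in any Polish space with the exponent that is optimal on the real line. When $p=1$ we may take $\pi=1$, so that $\theta_*=1$, and the rate in (a) holds for every splitting criterion.

\subsection{Vanishing locality and minimum volume}

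For fixed $\beta$, the oracle set need not be the smallest valid set. For instance, $\beta=1$ on the line gives an interval even for a bimodal law. Propositions~2 and~3 of QYY show that the population ELR ranks points by density as $\beta\to0$; the same idea underlies the density estimator of \citet{biau2011}. We now run the algorithm with a sequence $\beta=\beta_n\in(0,1]$.

\begin{assumption}[Conditional density]\label{ass:dens}
There are a Borel measure $\nu$ on $\Omega$ and constants $k,c_\nu,C_\nu>0$ such that $\nu\{B(\omega,r)\}\le C_\nu r^k$ for all $\omega$ and $r\le1$, and $r^{-k}\nu\{B(\omega,r)\}\to c_\nu$ as $r\to0$ for $\nu$-almost every $\omega$. The laws $P_x$ have jointly measurable densities $f(\cdot\mid x)$ with respect to $\nu$. For almost every $x$, the variable $f(Y\mid x)$ has no atoms under $P_x$.
\end{assumption}

Examples of $\nu$ are Lebesgue measure, the volume of a compact Riemannian manifold, and the volume of a compact smooth submanifold of a Hilbert space. By the Neyman--Pearson lemma, the highest predictive density region
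\[
H_{1-\alpha}(x)=\bigl\{\omega:P_x\{f(Y\mid x)\ge f(\omega\mid x)\}\le1-\alpha\bigr\}
\]
has the least $\nu$-measure among sets of $P_x$-probability at least $1-\alpha$.

\begin{theorem}[Asymptotically minimal volume]\label{thm:hpd}
Suppose Assumption~\ref{ass:forest} holds.
\begin{enumerate}
\item[\rm(a)] If Assumption~\ref{ass:dens} holds, $\beta_n\to0$ and $\beta_n/\sigma_n^2\to\infty$, then $\E\sup_\alpha\Delta_\alpha(X_0)\to0$. Moreover, for every $\alpha\in(0,1)$,
\[
\nu\bigl\{\hat C_{1-\alpha}(X_0)\sd H_{1-\alpha}(X_0)\bigr\}\to0\quad\text{in probability}.
\]
\item[\rm(b)] If $\beta_n\le1/(2\kappa B_n)$, or if $B_n=\infty$ and $\beta_n\le s_n/(4\kappa n)$, then $\hat C_{1-\alpha}(x)=\Omega$ for all $x$ and $\alpha$.
\end{enumerate}
\end{theorem}

By (b), neither term of $\sigma_n^2=s_n/n+1/B_n$ can be omitted from the condition in (a). Convergence to highest density regions is known for conformal methods built on an explicit density estimate \citep{lei2014,izbicki2022,cholaquidis2023}, with minimax rates under H\"older smoothness \citep{ohn2026}. Theorem~\ref{thm:hpd} gives no rate, but it needs no continuity of $f$, and the score is computed from distances and forest weights alone. A conformal score of distance-to-a-measure type was also studied by \citet{cholaquidis2026}, for robust set estimation.

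\section{Gaussian responses}\label{sec:gauss}

The following model separates our assumptions from those of QYY.

\begin{proposition}[Gaussian location--scale model]\label{prop:gauss}
Let $\Omega\ne\{0\}$ be a separable Hilbert space, let $\beta<1$, and let $Y=g(X)+h(X)\xi$. Here $g:\X\to\Omega$ and $h:\X\to(0,\infty)$ are Lipschitz, and $\xi$ is a centered Gaussian element, independent of $X$, with injective covariance.
\begin{enumerate}
\item[\rm(a)] Assumptions~\ref{ass:lip} and~\ref{ass:score} hold for every $\alpha\in(0,1)$.
\item[\rm(b)] If $\Omega=\mathbb R$, the oracle set is an interval centered at $g(x)$, and $S(\cdot\mid x)$ is not Lipschitz.
\item[\rm(c)] If $\Omega$ has infinite dimension, $g=0$ and $h=1$, then almost surely
$\sup_{\omega,r}|\hat F_x(\omega,r)-F_x(\omega,r)|=1$ for all $x$ and $n$.
\end{enumerate}
\end{proposition}

In case (c) the distance profiles have the largest possible uniform error at every sample size, yet the prediction sets converge at the polynomial rate of Theorem~\ref{thm:rate}. The mechanism behind (c) is the one that makes halfspace depth degenerate in infinite dimensions \citep{dutta2011}.

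\section{Discussion}\label{sec:disc}

Conditional validity of the CELR sets does not depend on the complexity of the response space. The fitted radius has to be accurate only at a typical observation, and there its estimation is a one-dimensional problem about distances. Balanced cuts ensure that the forest weights are carried by typical observations.

Our bounds integrate over the test covariate, and we do not know the weakest conditions for a bound that is uniform in $x$. The lower bound in Proposition~\ref{prop:minimax} concerns recovery of the oracle set; the coverage error alone may be smaller. A data-driven choice of $\beta_n$ also remains open.

\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\section*{Supplementary material}

Constants $C$ and $c$ may change from line to line and do not depend on $n$. We write $\|\cdot\|_q$ for the $L^q(\PP)$ norm and take $n$ large enough that $s_n<n$. We use three standard results.

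\emph{Dvoretzky--Kiefer--Wolfowitz (DKW) inequality} \citep{massart1990}. The empirical distribution function of $l$ i.i.d.\ real variables has expected uniform error at most $2l^{-1/2}$.

\emph{Hoeffding's representation} \citep[Section~5]{hoeffding1963}. A $U$-statistic of order $s$ in $n$ i.i.d.\ variables is an average of statistics, each of which is the mean of $\lfloor n/s\rfloor$ independent copies of the kernel.

\emph{Relative VC inequalities} \citep[Theorem~5.1]{boucheron2005}. Let a class of sets have at most $\mathcal S$ traces on any $2m$ points, and let $P_m$ be the empirical law of $m$ independent draws from $P$. Put $\epsilon=\{\log\mathcal S+\log(4/\delta)\}/m$. Each of the bounds $P-P_m\le2\sqrt{\epsilon P}$ and $P_m-P\le2\sqrt{\epsilon P_m}$ holds over the whole class with probability at least $1-\delta$. They imply, respectively,
\begin{equation}\label{eq:vc}
P(A)\le2P_m(A)+4\epsilon,\qquad P_m(A)\le2P(A)+4\epsilon .
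\end{equation}

\section{Proof of Proposition~\ref{prop:trunc}}

If $d(\omega,\omega_0)>M_0+2z_0$, then $B(\omega,2z_0)$ misses $B(\omega_0,M_0)$ and has mass at most $\beta/2$ under both measures. By \eqref{eq:elr}, both radii are at least $z_0$, so the left side is zero. Otherwise $B(\omega,M)$ contains $B(\omega_0,M_0)$ and has mass at least $\beta$ under both measures. Both integrands in \eqref{eq:elr} then vanish for $r\ge M$, and the inequality follows.\qed

\section{Proof of Theorem~\ref{thm:leaves}}

Write $N_A$ for the number of estimation observations in a node $A$.

\emph{Part (a).} Put $\lambda=1/(1-\phi)$. Say that $A$ has rank $j\ge1$ if $m\lambda^{-j}<N_A\le m\lambda^{1-j}$. By (P4), a child has larger rank than its parent. Nodes of rank $j$ are therefore disjoint, and there are at most $\lambda^j$ of them. Only ranks with $\lambda^{j-1}\le m$ occur.

Fix $\ell\in\{1,\dots,m\}$, and put $a_j=\min(\ell,\lfloor\lambda^j\rfloor)$ for these $j$. Define a deterministic class $\mathcal U_\ell$ as follows. Start from the single cell $\X$. In round $j$, cut at most $a_j$ of the present cells, each by one axis-parallel cut. After the last round, take any union of cells.

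Every union of at most $\ell$ leaves of the tree belongs to $\mathcal U_\ell$. Indeed, it suffices to cut, in round $j$, those nodes of rank $j$ that are ancestors of the chosen leaves. Each leaf has at most one ancestor of each rank, so there are at most $a_j$ such nodes.

We count the traces of $\mathcal U_\ell$ on $2m$ points. The effect of a cut that separates points in a cell is determined by its coordinate and by a point of that cell that is highest in this coordinate on the lower side. So round $j$ can refine the induced partition of the points in at most
\[
\sum_{i\le a_j}\binom{2mp}{i}\le(2emp/a_j)^{a_j}
\]
ways. The final partition has at most $1+\sum_ja_j$ blocks. The number $\mathcal S_\ell$ of traces therefore satisfies
\begin{equation}\label{eq:count}
\log\mathcal S_\ell\le\log2+\sum_ja_j\log\frac{4emp}{a_j}\le C\ell\log^2\frac{em}{\ell}.
\end{equation}
For the last step, note that $a\log(4emp/a)$ increases on $(0,m]$. The ranks with $\lambda^j\le\ell$ contribute at most $\sum_{i\ge0}\ell\lambda^{-i}\log(4emp\lambda^i/\ell)\le C\ell\log(em/\ell)$. There are at most $2+\log(m/\ell)/\log\lambda$ other ranks, and each contributes at most $\ell\log(4emp/\ell)$.

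A union of at most $\ell$ leaves contains at most $2\kappa\ell$ estimation observations. Apply the first inequality of \eqref{eq:vc} to the estimation half and the second to the splitting half. With probability at least $1-8e^{-t}$, every such union $A$ satisfies
\[
P_X(A)+P_s(A)\le C\{\ell\log^2(em/\ell)+t\}/m .
\]
Let $M_1\ge\dots\ge M_m$ be the values of $P_X(L)+P_s(L)$, padded with zeros. Taking the $\ell$ heaviest leaves gives $\ell M_\ell\le C\{\ell\log^2(em/\ell)+t\}/m$ with the same probability. Integrating this tail bound yields $\|M_\ell\|_q\le Cm^{-1}\log^2(em/\ell)$. Hence
\[
\sum_{\ell=1}^m\E M_\ell^q\le Cm^{1-q}\int_0^1\log^{2q}(e/u)\,\dl u ,
\]
which proves (a).

\emph{Part (b).} Fix a coordinate, and let $l_A$ be the side length of $A$ in that coordinate. Give $A$ the potential $N_A^{1-\theta_*}l_A$. If $A$ is cut along the fixed coordinate, the side lengths of its children add up to $l_A$. By (P4), their total potential is then at most $(1-\phi)^{1-\theta_*}$ times that of $A$. For any other cut, concavity bounds this factor by $2^{\theta_*}$.

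Since $(1-\phi)^{1-\theta_*}\le2^{\theta_*}$, condition (P3) and \eqref{eq:theta} show that a cut does not increase the total potential in conditional expectation. The depth is at most $m$, so $\E\sum_LN_L^{1-\theta_*}l_L\le m^{1-\theta_*}$. Use $N_L\ge1$ and sum over the coordinates.\qed

\section{Properties of the forest weights}

When $B_n=\infty$, regard the forest as the limit of a sequence of conditionally independent trees, so that it still has a first tree. Let $*$ be an index drawn uniformly from the estimation half of the first tree. The index sets of the trees are independent of the data, so $Z_*$ has the law of $Z$. With $L$ the leaf of the first tree that contains $X_*$, define
\begin{gather*}
W=\frac{mP_X(L)}{N_L},\qquad K_n(x,\cdot)=\E\sum_iw_i(x)\delta_{X_i},\\
b(x)=\int\|x'-x\|\,K_n(x,\dl x'),\qquad
\bar F_x(\omega,r)=\int F_{x'}(\omega,r)\,K_n(x,\dl x').
\end{gather*}
By (P2), $w_i(x)$ does not depend on $Y_i$: a tree either gives observation $i$ no weight or does not use its response. For the same reason, $W$ and $Y_*$ are independent given $X_*$.

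\begin{lemma}\label{lem:weights}
Under Assumption~\ref{ass:forest}, the following statements hold, with $a\in\{0,*\}$.
\begin{enumerate}
\item[\rm(a)] Fix $x$ and a measurable $u:\X\times\Omega\to[0,1]$. The sum $T=\sum_iw_i(x)u(Z_i)$ has mean $\bar u=\iint u(x',y)P_{x'}(\dl y)K_n(x,\dl x')$. Also, $\operatorname{Var}T\le C\sigma_n^2\bar u$ and $\|T-\bar u\|_4\le C\sigma_n$. The distribution function of $\sum_iw_i(x)\delta_{u(Z_i)}$ has expected uniform distance at most $C\sigma_n$ from its mean.
\item[\rm(b)] Fix $r$, and let $\omega$ be fixed or equal to $Y_a$. Write $\hat F=\hat F_{X_a}(\omega,r)$ and $\bar F=\bar F_{X_a}(\omega,r)$. Then
\[
\E(|\hat F-\bar F|^4\mid Z_a)\le C\sigma_n^4,\qquad
\E(|\hat F-\bar F|^2\mid Z_a)\le C\sigma_n^2(\bar F+\sigma_n^2).
\]
\item[\rm(c)] We have $\sup_n\|W\|_q<\infty$ for all finite $q\ge1$. If the function $\psi\ge0$ depends only on the training sample and the forest weights, then
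\[
\E\sum_iw_i(X_0)\psi(Z_i)=\E\{W\psi(Z_*)\}.
\]
\item[\rm(d)] For $\theta<\theta_*$, we have $\E b(X_0)+\E\{Wb(X_*)\}\le Cs_n^{-\theta}$.
\item[\rm(e)] If $g$ is a bounded measurable map from $\X$ to a separable Banach space, then $\E\int\|g(x')-g(X_0)\|\,K_n(X_0,\dl x')\to0$.
\item[\rm(f)] For $t>1$ and measurable $u\ge0$, we have $\E\sum_iw_i(X_a)u(Z_i)\le C\|u(Z)\|_t$.
\end{enumerate}
\end{lemma}

Part (b) uses the familiar comparison with an out-of-bag forest; see, for example, \citet{wang2023}. Part (e) follows the argument of \citet{stone1977}, which \citet{scornet2016} applied to forests, with (c) in place of Stone's boundedness condition.

\begin{proof}
(a) The formula for the mean holds because $w_i(x)$ does not depend on $Y_i$. Given the data, $T$ is a mean of $B_n$ i.i.d.\ variables in $[0,1]$. By (P5), their conditional mean is a $U$-statistic of order $s_n$ with kernel in $[0,1]$. The output of one tree and this kernel both have second moment at most $\bar u$. The usual moment bounds for i.i.d.\ means, Hoeffding's representation and convexity give the two moment inequalities.

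For the last claim, let $G_1,\dots,G_l$ be i.i.d.\ random distribution functions with mean $G$. Draw one point from each $G_j$. The points are i.i.d.\ with distribution function $G$, so DKW and Jensen's inequality give $\E\sup|l^{-1}\sum_jG_j-G|\le2l^{-1/2}$. Apply this to the $B_n$ trees, given the data, and then to the $\lfloor n/s_n\rfloor$ terms in Hoeffding's representation.

(b) For $a=0$ this follows from (a). For $a=*$, replace each tree whose subsample contains $*$ by an independent tree grown on a uniform subsample of the other $n-1$ observations. The result is a forest on those $n-1$ observations, and it is independent of $Z_*$. It satisfies (a) with the same $K_n$, because $K_n$ is determined by a single tree.

The profiles of the two forests differ by at most the fraction $\Pi$ of replaced trees, and $\Pi$ is independent of $Z_*$. If $B_n=\infty$, then $\Pi=s_n/n$. Otherwise $B_n\Pi-1$ is binomial with parameters $B_n-1$ and $s_n/n$. In both cases $\|\Pi\|_4\le C\sigma_n^2$, and (b) follows.

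(c) Averaging over $*$ gives $\E W^q\le m^{q-1}\E\sum_LP_X(L)^q$, which is bounded by Theorem~\ref{thm:leaves}(a). The trees are exchangeable and $\psi$ is symmetric in them. On the left side of the identity we may therefore replace $w_i$ by the weights of the first tree. Integration over $X_0$ turns the sum into $\sum_iP_X(L_i)\psi(Z_i)/N_{L_i}$, where $i$ runs over the estimation half and $L_i$ is the leaf of $X_i$. This is the average of $W\psi(Z_*)$ over $*$.

(d) Let $1/q+1/t=1$. Diameters are at most $\sqrt p$, so H\"older's inequality and Theorem~\ref{thm:leaves} give
\[
\E b(X_0)\le\E\sum_LP_X(L)\diam(L)\le C(m^{1-q})^{1/q}(m^{1-\theta_*})^{1/t}=Cm^{-\theta_*/t}.
\]
Since $b\le\sqrt p$, we also get $\E\{Wb(X_*)\}\le\|W\|_q\|b(X)\|_t\le Cm^{-\theta_*/t^2}$. Take $t$ close to one.

(e) For Lipschitz $g$ this follows from (d). Lipschitz maps are dense in the Banach-valued space $L^2(P_X)$. By (c), replacing $g$ by $\tilde g$ changes the expectation by at most $1+\|W\|_2$ times the $L^2(P_X)$ distance between them. The claim follows.

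(f) Consider any one tree. If $a$ is not in its subsample, $X_a$ is independent of the tree. Otherwise $a$ is uniform on the subsample or, for the first tree, on its estimation half. So, given the tree and its observations, $X_a$ falls in a leaf $L$ with probability at most $P_X(L)+2P_s(L)$. The leaf averages $u_L$ of $u$ satisfy $\E\sum_Lu_L^t\le m\E u(Z)^t$. H\"older's inequality and Theorem~\ref{thm:leaves}(a) bound $\E\sum_L\{P_X(L)+2P_s(L)\}u_L$ by $C\|u(Z)\|_t$. Now average over the trees.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

The next lemma reduces conditional validity to convergence at two random points.

\begin{lemma}\label{lem:rank}
Suppose Assumption~\ref{ass:forest} holds. Let $\hat r(x,\omega)=c_n\hat R_{\beta_n}(\omega\mid x)$ with constants $c_n>0$. Let $r:\X\times\Omega\to[0,\infty]$ be measurable, with $r(Z)<\infty$ almost surely. Suppose that $\hat r(Z_a)-r(Z_a)\to0$ in probability for $a\in\{0,*\}$. Put $G(z\mid x)=P_x\{r(x,Y)\le z\}$, and let $J_G(x)$ be its largest jump. Then
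\[
\limsup_n\E\sup_\alpha\Delta_\alpha(X_0)\le2\E J_G(X).
\]
If $J_G(X)=0$ almost surely, then also $\E\sup_\alpha|\hat Q_{1-\alpha}-(1-\alpha)|\to0$ and
\[
\E\sup_\alpha P_{X_0}\bigl[\hat C_{1-\alpha}(X_0)\sd\{\omega:G(r(X_0,\omega)\mid X_0)\le1-\alpha\}\bigr]\to0 .
\]
\end{lemma}

\begin{proof}
Put $\hat G(z)=\sum_iw_i(X_0)\I\{\hat r(Z_i)\le z\}$, so that $\hat V(Z_0)=\hat G(\hat r(Z_0))$. Fix $z\in\mathbb R$ and $\varepsilon>0$. By Lemma~\ref{lem:weights}(a) and (e),
\[
\sum_iw_i(X_0)\I\{r(Z_i)\le z\}=G(z\mid X_0)+o_p(1).
\]
By Lemma~\ref{lem:weights}(c),
\[
\E\sum_iw_i(X_0)\I\{|\hat r(Z_i)-r(Z_i)|>\varepsilon\}
\le\|W\|_2\,\PP\{|\hat r(Z_*)-r(Z_*)|>\varepsilon\}^{1/2}\to0 .
\]
Together these give
\begin{equation}\label{eq:sandwich}
G(z-\varepsilon\mid X_0)-o_p(1)\le\hat G(z)\le G(z+\varepsilon\mid X_0)+o_p(1).
\end{equation}
This remains true when $z$ is a countably valued random variable that does not depend on $n$. Apply it to $r(Z_0)-\varepsilon$ rounded down, and to $r(Z_0)+\varepsilon$ rounded up, to the grid $\varepsilon\mathbb Z$. With probability tending to one, $\hat r(Z_0)$ lies between these two points. Hence
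\[
G(r(Z_0)-3\varepsilon\mid X_0)-o_p(1)\le\hat V(Z_0)\le G(r(Z_0)+3\varepsilon\mid X_0)+o_p(1).
\]
Let $V=G(r(Z_0)\mid X_0)$, and let $V^-$ be the corresponding left limit. Since $\varepsilon$ is arbitrary, $V^--o_p(1)\le\hat V(Z_0)\le V+o_p(1)$.

Draw $U$ uniformly from $[V^-,V]$. Then $U$ is uniform on $[0,1]$ and independent of $X_0$, the data and the trees. Moreover,
\begin{equation}\label{eq:VU}
|\hat V(Z_0)-U|\le J_G(X_0)+o_p(1).
\end{equation}
Put $\delta(x)=\sup_{0\le t\le1}|P_x\{\hat V(x,Y)\le t\}-t|$. For every $\varepsilon>0$,
\[
\E\delta(X_0)\le\E J_G(X)+\varepsilon+\PP\{|\hat V(Z_0)-U|>J_G(X_0)+\varepsilon\}.
\]
Thus $\limsup_n\E\delta(X_0)\le\E J_G(X)$.

The calibration step is standard; compare \citet{laplante2026}. Let $G_n$ be the distribution function of $\hat V(Z_0)$ given the training sample and the trees. Let $\zeta$ be $1/n$ plus the uniform distance from $G_n$ to the empirical distribution function of the calibration scores. By DKW, $\E\zeta\le3n^{-1/2}$. The definition of $\hat Q_{1-\alpha}$ gives, for every $\alpha$,
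\begin{equation}\label{eq:cal}
G_n(\hat Q_{1-\alpha}-)-\zeta\le1-\alpha\le G_n(\hat Q_{1-\alpha})+\zeta .
\end{equation}
Since $|G_n(t)-t|\le\int\delta\,\dl P_X$ on $[0,1]$, it follows that
\[
\sup_\alpha|\hat Q_{1-\alpha}-(1-\alpha)|\le\int\delta\,\dl P_X+\zeta,\qquad
\sup_\alpha\Delta_\alpha(x)\le\delta(x)+\int\delta\,\dl P_X+\zeta .
\]
This proves the first two claims.

If $J_G(X)=0$, then $U=V$. On the symmetric difference in the last claim, we have $|U-(1-\alpha)|\le|\hat V(Z_0)-U|+|\hat Q_{1-\alpha}-(1-\alpha)|$. The expectation in that claim is therefore at most
\[
2\varepsilon+2\E\sup_\alpha|\hat Q_{1-\alpha}-(1-\alpha)|+\PP\{|\hat V(Z_0)-U|>\varepsilon\}.
\]
Use \eqref{eq:VU}, and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a\in\{0,*\}$, and first fix $\omega\in\Omega$. By Lemma~\ref{lem:weights}(b) and (e), $\E|\hat F_{X_a}(\omega,r)-F_{X_a}(\omega,r)|\to0$ for each $r$. By dominated convergence, the same holds after integration over $r\in[0,M]$.

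It remains to control the range $r>M$ in \eqref{eq:elr}. If $\beta<1$, the event $F_{X_a}(\omega,M)>\beta$ has probability tending to one as $M\to\infty$. On this event, apart from a set whose probability vanishes as $n\to\infty$, both integrands are zero beyond $M$. If $\beta=1$, the estimated tail integral is $\sum_iw_i(X_a)(d(Y_i,\omega)-M)_+$. By Lemma~\ref{lem:weights}(f), its expectation is at most $C\|(d(Y,\omega)-M)_+\|_t$, which tends to zero as $M\to\infty$. The population tail obeys the same bound. In both cases,
\[
\hat R_\beta(\omega\mid X_a)-R_\beta(\omega\mid X_a)\to0\quad\text{in probability}.
\]

Given $\varepsilon>0$, separability provides a finite set such that $Y$ is within distance $\varepsilon$ of it with probability at least $1-\varepsilon$. Both radii are $1$-Lipschitz in $\omega$, so the last convergence also holds at $\omega=Y_a$. Lemma~\ref{lem:rank}, with $c_n=1$ and $r(x,\omega)=R_\beta(\omega\mid x)$, now gives \eqref{eq:main} and the sufficiency of $J(X)=0$.

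Conversely, suppose that both errors tend to zero. We have
\[
|P_x\{C^*_{1-\alpha}(x)\}-(1-\alpha)|\le\Delta_\alpha(x)+D_\alpha(x),
\]
and the left side does not depend on $n$. So it vanishes for all rational $\alpha$ and almost every $x$. For such $x$, the variable $S(R_\beta(Y\mid x)\mid x)$ is uniform under $P_x$, and hence $R_\beta(Y\mid x)$ has no atoms.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

Put $\tau=1-\alpha$ and $\delta_n=\sigma_n+s_n^{-\theta}$.

\emph{Step 1: truncation.} The sets $\{x:S(z\mid x)>\tau+\eta/2\}$ are open by Assumption~\ref{ass:score}. They increase with $z$ and cover the compact set $\X$. After halving $\eta$, we may thus choose $z_0>0$ with $S(z_0\mid x)\ge\tau+\eta$ for all $x$. The function
\[
\Psi(z,x)=[S(z\mid x)-\tau]_\eta
\]
is Lipschitz, is nondecreasing in $z$, and satisfies $\Psi(z,x)=\Psi(z\wedge z_0,x)$.

Fix $\omega_0$. By Assumption~\ref{ass:lip}, the functions $x\mapsto\int_{j-1}^jF_x(\omega_0,r)\,\dl r$ are continuous, and they increase to one as $j\to\infty$. Dini's theorem gives $M_0$ with $F_x(\omega_0,M_0)\ge1-c_\beta$ for all $x$. The mixture $\bar F_x$ inherits this bound. Put $M=2M_0+2z_0$ and
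\[
e(x,\omega)=\int_0^M|\hat F_x(\omega,r)-\bar F_x(\omega,r)|\,\dl r+|\hat F_x(\omega_0,M_0)-\bar F_x(\omega_0,M_0)|.
\]
We claim that
\begin{equation}\label{eq:Rerr}
|\hat R_\beta(\omega\mid x)\wedge z_0-R_\beta(\omega\mid x)\wedge z_0|\le C\{b(x)+e(x,\omega)\}.
\end{equation}
If $\hat F_x(\omega_0,M_0)\ge1-2c_\beta$, this follows from Proposition~\ref{prop:trunc} and $\int_0^M|\bar F_x-F_x|\,\dl r\le L_Mb(x)$. Otherwise $e(x,\omega)\ge c_\beta$, while the left side is at most $z_0$. Lemma~\ref{lem:weights}(b) and Minkowski's inequality give
\begin{equation}\label{eq:e4}
\E\{e(Z_a)^4\mid Z_a\}\le C\sigma_n^4,\qquad a\in\{0,*\}.
\end{equation}

\emph{Step 2: relative accuracy of the ranks.} For $0\le i\le n$, write $R_i=R_\beta(Y_i\mid X_i)$ and $\hat R_i=\hat R_\beta(Y_i\mid X_i)$. Draw $U_i$ uniformly from $[S(R_i-\mid X_i),S(R_i\mid X_i)]$, and regard it as a part of $Y_i$ that the algorithm ignores. It is uniform on $[0,1]$ and independent of $X_i$. Put $v_i=U_i-\tau$.

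Continuity of $\Psi$ gives $\Psi(R_i,X_i)=[v_i]_\eta$. In particular, $Y_0\in C^*_{1-\alpha}(X_0)$ if and only if $v_0\le0$. So the oracle has exact conditional coverage, and $\Delta_\alpha\le D_\alpha$.

Put $A_i=\Psi(\hat R_i,X_0)$. By \eqref{eq:Rerr},
\begin{equation}\label{eq:Aerr}
|A_i-[v_i]_\eta|\le C\{\|X_i-X_0\|+b(X_i)+e(Z_i)\}.
\end{equation}
Call $i$ good if $v_i\ne0$ and the left side is at most $\eta|v_i|/2$, and bad otherwise. Since $\eta\le[v_i]_\eta/v_i\le1$, a good index has $\eta/2\le A_i/v_i\le3/2$.

Let $\varrho=3/\eta$, and let $v^-\le v^+$ be the two numbers $\varrho v_0$ and $v_0/\varrho$ in increasing order. Suppose that $0$ and $i$ are good. If $\hat R_i\le\hat R_0$, then $A_i\le A_0$, and so $v_i\le v^+$. If $\hat R_i>\hat R_0$, then $A_i\ge A_0$, and so $v_i\ge v^-$. Define
\[
\Lambda=\sum_{i\ge1,\ i\text{ bad}}w_i(X_0)+\sup_{0\le t\le1}\Bigl|\sum_{i\ge1}w_i(X_0)\I\{U_i\le t\}-t\Bigr| .
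\]
As $\tau+v^+\ge0$ and $\tau+v^-\le1$, we obtain
\[
v^--\Lambda\le\hat V(Z_0)-\tau\le v^++\Lambda\qquad\text{whenever $0$ is good}.
\]
If also $|v_0|>2\varrho\Lambda$, then the event
\[
\mathcal E=\Bigl\{v_0\ne0,\ \ \frac1{2\varrho}\le\frac{\hat V(Z_0)-\tau}{v_0}\le2\varrho\Bigr\}
\]
occurs. The variable $\Lambda$ depends only on $X_0$, the training sample and the trees, so it is independent of $v_0$. Hence
\begin{equation}\label{eq:Ec}
\PP(\mathcal E^c)\le\PP(0\text{ is bad})+4\varrho\,\E\Lambda .
\end{equation}

\emph{Step 3: the weight of the bad indices.} By Lemma~\ref{lem:weights}(a), the supremum in $\Lambda$ has expectation at most $C\sigma_n$. By \eqref{eq:Aerr}, a bad index satisfies
\[
|v_i|\le C\{\|X_i-X_0\|+b(X_i)\}\qquad\text{or}\qquad|v_i|\le Ce(Z_i).
\]
By honesty, $v_i$ is independent of $(w_i(X_0),X_i,X_0)$. The indices of the first kind therefore have expected total weight at most
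\[
C\,\E\sum_iw_i(X_0)\{\|X_i-X_0\|+b(X_i)\}
=C\bigl[\E b(X_0)+\E\{Wb(X_*)\}\bigr]\le Cs_n^{-\theta}.
\]
For the second kind, \eqref{eq:e4} and Markov's inequality give
\[
\PP\{|v_*|\le Ce(Z_*)\mid Z_*\}\le\min(1,C\sigma_n^4/v_*^4).
\]
Also $\E(W^2\mid Z_*)=\E(W^2\mid X_*)$, and $v_*$ is independent of $X_*$. By Lemma~\ref{lem:weights}(c) and the conditional Cauchy--Schwarz inequality, the expected total weight is
\[
\E\bigl[W\I\{|v_*|\le Ce(Z_*)\}\bigr]
\le\E\bigl\{\E(W^2\mid X_*)^{1/2}\bigr\}\int_{\mathbb R}\min(1,C\sigma_n^2/v^2)\,\dl v\le C\sigma_n .
\]
The same two estimates without weights give $\PP(0\text{ is bad})\le C\delta_n$. By \eqref{eq:Ec}, $\PP(\mathcal E^c)\le C\delta_n$.

\emph{Step 4: calibration.} Let $\gamma$ be the probability of $\mathcal E^c$ given the training sample and the trees, and put $u=\hat Q_{1-\alpha}-\tau\in[-\tau,\alpha]$. We use \eqref{eq:cal}, with all data and trees held fixed.

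If $u>0$, then on $\mathcal E$ the inequality $v_0<u/(2\varrho)$ implies $\hat V(Z_0)<\hat Q_{1-\alpha}$. Hence
\[
\tau+u/(2\varrho)-\gamma\le G_n(\hat Q_{1-\alpha}-)\le\tau+\zeta .
\]
If $u<0$, then on $\mathcal E$ the inequality $\hat V(Z_0)\le\hat Q_{1-\alpha}$ implies $v_0\le u/(2\varrho)$. Hence
\[
\tau-\zeta\le G_n(\hat Q_{1-\alpha})\le\tau+u/(2\varrho)+\gamma .
\]
In either case $|u|\le2\varrho(\gamma+\zeta)$, so $\E|u|\le C\delta_n$. On $\mathcal E$, the response $Y_0$ can lie in $\hat C_{1-\alpha}(X_0)\sd C^*_{1-\alpha}(X_0)$ only if $|v_0|\le2\varrho|u|$. Since $u$ is independent of $v_0$,
\[
\E D_\alpha(X_0)\le\PP(\mathcal E^c)+4\varrho\,\E|u|\le C\delta_n .
\]
The constant depends on the law of $Z$ only through $\eta$, $z_0$, $M_0$, $L_M$ and the Lipschitz constant of $\Psi$.\qed

\section{Proof of Proposition~\ref{prop:minimax}}

(a) Condition (P3) was used only in Theorem~\ref{thm:leaves}(b). A cyclic median tree has depth at most $D=\lceil\log_2m\rceil$. Consider the sum, over the cells, of the side lengths in one coordinate. This sum is unchanged at levels that cut that coordinate, and it at most doubles at other levels. Thus $\sum_L\diam(L)\le p\,2^{D-\lfloor D/p\rfloor}\le4p\,m^{1-1/p}$, and the proofs apply with $\theta_*=1/p$.

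(b) We use Proposition~\ref{prop:gauss}, whose proof below does not depend on this one. The function $S$ does not depend on $g$, we may take $L_M=1$, and one value of $M_0$ works whenever $|g|\le1$. So the upper bound is uniform in $g$.

The oracle set is $I_{g(x)}$, where $I_t=[t-z,t+z]$ and $z$ is the standard normal quantile of order $1-\alpha/2$. Let $I=[-1-z,1+z]$. Given a set estimator $\tilde C$, let $\tilde g(x)$ be the least minimizer over $|t|\le1$ of $\operatorname{Leb}\{(\tilde C(x)\cap I)\sd I_t\}$. The densities of the laws $P_x$ are bounded below on $I$, so
\[
c\,|\tilde g(x)-g(x)|\le\operatorname{Leb}(I_{\tilde g(x)}\sd I_{g(x)})
\le2\operatorname{Leb}\{(\tilde C(x)\cap I)\sd I_{g(x)}\}
\le CP_x\{\tilde C(x)\sd I_{g(x)}\}.
\]
Under uniform design and Gaussian noise, the minimax $L^1$ risk over these regression functions is at least $cn^{-1/(p+2)}$ \citep{stone1982}. This proves the lower bound.\qed

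\section{Proof of Theorem~\ref{thm:hpd}}

\emph{Part (a).} For $0<\rho\le1$ and $g\in L^1(\nu)$, put $T_\rho g(\omega)=\rho^{-k}\int_{B(\omega,\rho)}g\,\dl\nu$. By Fubini's theorem,
\[
\int T_\rho g\,\dl\nu=\int g(y)\,\rho^{-k}\nu\{B(y,\rho)\}\,\nu(\dl y).
\]
Hence $T_\rho$ has norm at most $C_\nu$ on $L^1(\nu)$, and $\int T_\rho g\,\dl\nu\to c_\nu\int g\,\dl\nu$ as $\rho\to0$. If $g$ is also continuous and nonnegative, then $T_\rho g\to c_\nu g$ almost everywhere, and therefore in $L^1(\nu)$ by Scheff\'e's lemma. Continuous integrable functions are dense, so $T_\rho g\to c_\nu g$ in $L^1(\nu)$ for every $g\in L^1(\nu)$.

Put $\bar f_x=\int f(\cdot\mid x')K_n(x,\dl x')$. Lemma~\ref{lem:weights}(e), applied in the separable space $L^1(\nu)$, gives $\E\|\bar f_X-f(\cdot\mid X)\|_{L^1(\nu)}\to0$. Fix $t>0$ and take $\rho=t\beta_n^{1/k}$, so that $\bar F_x(\cdot,\rho)/\beta_n=t^kT_\rho\bar f_x$. It follows that
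\begin{equation}\label{eq:L1}
\beta_n^{-1}\bar F_x(\omega,t\beta_n^{1/k})\to c_\nu t^kf(\omega\mid x)\quad\text{in }L^1(P_X\otimes\nu).
\end{equation}
The law of $Z$ is absolutely continuous with respect to $P_X\otimes\nu$. So this convergence holds in probability at $(x,\omega)=Z_a$, for $a\in\{0,*\}$. Since $\sigma_n^2/\beta_n\to0$, the second bound in Lemma~\ref{lem:weights}(b) then yields
\[
\beta_n^{-1}\hat F_{X_a}(Y_a,t\beta_n^{1/k})=c_\nu t^kf(Y_a\mid X_a)+o_p(1).
\]
Define
\begin{align*}
\hat r(x,\omega)&=\beta_n^{-1/k}\hat R_{\beta_n}(\omega\mid x)
=\int_0^\infty\bigl\{1-\beta_n^{-1}\hat F_x(\omega,t\beta_n^{1/k})\bigr\}_+\dl t,\\
r(x,\omega)&=\int_0^\infty\bigl\{1-c_\nu t^kf(\omega\mid x)\bigr\}_+\dl t
=\frac{k}{k+1}\{c_\nu f(\omega\mid x)\}^{-1/k}.
\end{align*}
At $Z_a$, the integrals over $[0,T]$ differ by $o_p(1)$, by bounded convergence. On the event $c_\nu T^kf(Y_a\mid X_a)>1$, both integrands vanish beyond $T$, apart from a set of vanishing probability. The probability of this event tends to one as $T\to\infty$. Hence $\hat r(Z_a)-r(Z_a)\to0$ in probability.

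Lemma~\ref{lem:rank} applies with $J_G=0$, and its limiting set is $H_{1-\alpha}(x)$. This proves the coverage claim. Abbreviate $\hat C=\hat C_{1-\alpha}(X_0)$, $H=H_{1-\alpha}(X_0)$ and $A_\varepsilon=\{\omega:f(\omega\mid X_0)\le\varepsilon\}$. Then
\[
\nu(\hat C\sd H)\le\varepsilon^{-1}P_{X_0}(\hat C\sd H)+\nu(H\cap A_\varepsilon)+\nu(\hat C\cap A_\varepsilon).
\]
The first term is $o_p(1)$ by Lemma~\ref{lem:rank}. The second is zero when $P_{X_0}\{f(Y\mid X_0)\ge\varepsilon\}>1-\alpha$, an event whose probability tends to one as $\varepsilon\to0$.

For the third term, \eqref{eq:sandwich} and the convergence of $\hat Q_{1-\alpha}$ show that
\[
\lim_{T\to\infty}\liminf_{n\to\infty}\PP\{\hat G(T)>\hat Q_{1-\alpha}\}=1.
\]
On this event, every $\omega\in\hat C$ has $\hat r(X_0,\omega)<T$, which forces $\hat F_{X_0}(\omega,2T\beta_n^{1/k})\ge\beta_n/2$. Therefore
\[
\nu(\hat C\cap A_\varepsilon)\le\frac2{\beta_n}\int_{A_\varepsilon}\hat F_{X_0}(\omega,2T\beta_n^{1/k})\,\nu(\dl\omega).
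\]
By Lemma~\ref{lem:weights}(a) and \eqref{eq:L1}, the expectation of the right side tends to $2c_\nu(2T)^k\,\PP\{f(Y\mid X)\le\varepsilon\}$. Let $n\to\infty$, then $\varepsilon\to0$, and then $T\to\infty$.

\emph{Part (b).} Any observation $i$ that receives positive weight belongs to the estimation half of some tree. In each such tree it has weight at least $1/(2\kappa)$ at $X_i$. Thus $w_i(X_i)\ge1/(2\kappa B_n)$ in a finite forest, and $w_i(X_i)\ge m/(2\kappa n)$ in the infinite forest. Under either hypothesis, $\hat P_{X_i}(\{Y_i\})\ge\beta_n$, so $\hat R_{\beta_n}(Y_i\mid X_i)=0$. Then $\hat S(z\mid x)=1$ for all $z\ge0$, every score equals one, and $\hat C_{1-\alpha}(x)=\Omega$.\qed

\section{Proof of Proposition~\ref{prop:gauss}}

(a) Coupling $P_x$ and $P_{x'}$ through the same $\xi$ gives
\[
\int_0^\infty|F_x(\omega,r)-F_{x'}(\omega,r)|\,\dl r\le\|g(x)-g(x')\|+|h(x)-h(x')|\,\E\|\xi\|.
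\]
This proves Assumption~\ref{ass:lip}. Let $R^\circ$ be the ELR of the law of $\xi$, and let $S^\circ$ be the distribution function of $R^\circ(\xi)$. Then $S(z\mid x)=S^\circ(z/h(x))$. Fix $0<\eta<\min(\alpha,1-\alpha)$. The function $[S^\circ-(1-\alpha)]_\eta$ is constant on each side of a bounded interval, so it suffices to show that it is Lipschitz.

Let $(\lambda_j,e_j)$ be the eigenpairs of the covariance, and put $u_j=\langle\omega,e_j\rangle^2/\lambda_j$. The variable $T=\|\xi-\omega\|^2$ is a sum of independent terms $\lambda_j\chi^2_1(u_j)$, with noncentralities $u_j$. Increasing $u_j$ by $\delta$ adds, in law, a Poisson$(\delta/2)$ number of independent copies of $\lambda_j\chi_2^2$. Hence, with $\chi^2_2$ independent of $T$,
\[
\frac{\partial}{\partial u_j}\PP(T\le y)=-\tfrac12\PP(T\le y<T+\lambda_j\chi_2^2).
\]
Let $Q$ be the unique number with $\PP(\sqrt T\le Q)=\beta$. Differentiating \eqref{eq:elr} gives
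\[
\frac{\partial R^\circ}{\partial u_j}=\frac1{2\beta}\int_0^Q\PP(T\le r^2<T+\lambda_j\chi_2^2)\,\dl r .
\]
The integrand is at most $\beta$, and the substitution $y=r^2$ gives a lower bound. Thus
\begin{equation}\label{eq:deriv}
\frac{\E\min\{(Q^2-T)_+,\lambda_j\chi_2^2\}}{4\beta Q}\le\frac{\partial R^\circ}{\partial u_j}\le\frac Q2 .
\end{equation}

Conditioning on all coordinates but the first shows that $T$ falls in any interval of length $\delta$ with probability at most $C\sqrt\delta$, uniformly in $\omega$. So $\PP(T\le Q^2-\delta)\ge\beta/2$ for a fixed $\delta>0$, and the numerator in \eqref{eq:deriv} is bounded away from zero for $j\le2$. Moreover, $Q\le\|\omega\|+C$ and
\[
R^\circ(\omega)=\beta^{-1}\E\bigl[\|\xi-\omega\|\,\I\{\sqrt T\le Q\}\bigr]\ge\|\omega\|-\E\|\xi\|/\beta .
\]
Therefore $\partial(1+R^\circ)^2/\partial u_j\ge c>0$ for $j\le\min(2,\dim\Omega)$.

When $\omega$ has the law of $\xi$, the $u_j$ are independent $\chi_1^2$ variables. If $\dim\Omega\ge2$, then $u_1+u_2$ has a bounded density and is independent of $u_1/(u_1+u_2)$ and the other $u_j$. So $\{1+R^\circ(\xi)\}^2$ has a bounded density, and $S^\circ$ is Lipschitz on bounded sets. If $\dim\Omega=1$, then $R^\circ$ is an increasing function of $u_1$, and the density of $u_1$ is bounded between its quantiles of orders $1-\alpha\pm\eta$. In both cases $[S^\circ-(1-\alpha)]_\eta$ is Lipschitz.

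(b) By \eqref{eq:deriv}, $R^\circ$ is strictly increasing in $|\omega|$, which identifies the oracle set. The upper bound in \eqref{eq:deriv} gives $R^\circ(\omega)-R^\circ(0)\le C\omega^2$ near zero. Thus $S^\circ(R^\circ(0))=0$, while $S^\circ(R^\circ(0)+\delta)\ge c\sqrt\delta$ for small $\delta$.

(c) Fix $n$ and a positive integer $M$. The events $\{\langle Y_i,e_j\rangle>M\sqrt{\lambda_j}\text{ for all }i\le n\}$, $j\ge1$, are independent and have the same positive probability. Almost surely one of them occurs. For that $j$ and large $r$, the ball with center $(M\sqrt{\lambda_j}+r)e_j$ and radius $r$ contains every $Y_i$, so its $\hat P_x$-mass is one. The ball lies in the halfspace $\{y:\langle y,e_j\rangle\ge M\sqrt{\lambda_j}\}$, whose $P_x$-mass is at most $e^{-M^2/2}$. Let $M\to\infty$.\qed

\end{document}
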